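# Best Feasible Prompt Identification via a Single Quadrant Test: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a prompt for a large language model often means maximizing one score while keeping another above a threshold, using few evaluations. Li et al. (2026) treat this task as a linear bandit and prove an exponential error bound for a constrained version of Sequential Halving. We give a shorter proof of their theorem. One fixed quadrant of the reward plane separates the best feasible arm from all the others, and the algorithm always ranks estimates inside this quadrant ahead of estimates outside it. Each arm can therefore be analyzed on its own, with no pairwise error bounds and no classification of arms. For the same algorithm and budget, we obtain the same exponent and reduce the leading constant from 48 to 4.

## 1 Introduction

Evaluating a prompt is expensive, and its quality usually has several components. A summarization prompt, for example, should give accurate summaries that are also short enough. Li et al. (2026) model each of $K$ prompts as an arm with two mean rewards, both linear in $d$ known features. Their main theorem states that, with budget $B\ge 45d\lceil\log_2K\rceil$, Linear Constrained Sequential Halving misses the best feasible arm with probability at most

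$$
48\lceil\log_2K\rceil\exp\left(-\frac{1}{24\sigma^2dH}\left\lfloor\frac{B}{\lceil\log_2K\rceil}\right\rfloor\right).\tag{1}
$$

Here $\sigma$ is the noise level and $H$ is the inverse square of the smallest constrained gap.

Their proof uses three lemmas. The first imports a concentration inequality. The second and longest bounds the probability that a given arm outranks the best one, treating three types of arm separately. The third counts the arms that do so. The final bound, however, retains only the smallest gap. This raises a question: *can one test, common to all arms, replace the comparisons between them?*

We show that it can.

- First, we prove (1), with 4 in place of 48, in one short argument. The argument derives the tail bound it needs and uses none of the three lemmas.
- Second, the only property of the sampling subroutine that we use is its deterministic specification. We include a known elementary way to meet this specification, so that no theory of optimal design has to be taken on trust.
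- Third, the same proof handles $m$ objectives with leading constant $m+2$.

## 2 Related Works

**Elimination by halving.** Applying Markov's inequality to the number of misleading arms goes back to Median Elimination (Even-Dar et al., 2006). That analysis also compares the best arm's estimate with a level halfway across the tolerance. Karnin et al. (2013) use the counting argument for Sequential Halving. Azizi et al. (2022) carry it to unconstrained linear bandits through pairwise comparisons, writing the least-squares error as a weighted sum of noise terms. *We borrow the count, the halfway level and the weighted sum from these works.*

**Constrained pure exploration.** The constrained gap and the three arm types (feasible suboptimal, deceiver, and infeasible suboptimal) come from Faizal and Nair (2022). Bian and Tan (2025) obtain an asymptotically optimal error rate in the linear model with a different algorithm. The only earlier proof of (1) that we know is that of Li et al. (2026). *Our contribution is the observation that their ranking respects a fixed quadrant, which makes the arm types unnecessary.*

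**Experimental design.** Li et al. take their sampling subroutine from Kone et al. (2025). It rounds a G-optimal design (Kiefer and Wolfowitz, 1960) by the method of Allen-Zhu et al. (2017). An older approach is the exchange method of Fedorov (1972), analyzed by Madan et al. (2019). *The calculation in Appendix B.1 follows that analysis and is not new.*

## 3 Constrained Prompt Selection via Linear Bandits

Let $\mathcal X$ be a set of $K\ge2$ arms with known features $\phi(x)\in\mathbb R^d$. A pull of $x$ returns two rewards,

$$
f_j=\mu_j(x)+\eta_j,\qquad \mu_j(x)=\phi(x)^\top\theta^{(j)},\qquad j=1,2,
$$

where $\theta^{(1)}$ and $\theta^{(2)}$ are unknown. The noise is centered, independent across pulls, and $\sigma$-sub-Gaussian: $\mathbb E e^{\lambda\eta_j}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The two noise terms of one pull may be dependent.

**Best feasible arm.** Given a threshold $\tau$, an arm is feasible if $\mu_2(x)\ge\tau$. We assume that a feasible arm exists, and let $x^\star$ maximize $\mu_1$ over the feasible arms. The learner must find $x^\star$ using at most $B$ pulls.

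**Constrained gap.** As in Li et al. (2026), define

$$
\Delta(x)=\min\Big\{\max\big(\tau-\mu_2(x),\ \mu_1(x^\star)-\mu_1(x)\big),\ \mu_2(x^\star)-\tau\Big\}.
$$

Put $\Delta=\min_{x\ne x^\star}\Delta(x)$ and $H=\Delta^{-2}$. If $\Delta=0$, then $H=\infty$ and the error bounds are trivial, so we assume $\Delta>0$.

## 4 Best Feasible Prompt Identification

### 4.1 The Algorithm

Set

$$
R=\lceil\log_2K\rceil,\qquad n=\lfloor B/R\rfloor,\qquad l_r=\lceil K/2^r\rceil,
$$

so that $l_{r-1}\le2l_r$ and $l_R=1$. Linear Constrained Sequential Halving (Li et al., 2026, Algorithm 2) starts from $A_0=\mathcal X$. Round $r=1,\dots,R$ has three parts.

*(i) Allocation.* The G-optimal design subroutine selects a list of $n$ arms from $A_{r-1}$, with repetition, and these are pulled.

*(ii) Estimation.* Least squares on this round's observations gives $\widehat\mu_1(x)$ and $\widehat\mu_2(x)$ for each $x\in A_{r-1}$.

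*(iii) Elimination.* Arms with $\widehat\mu_2(x)>\tau$ are listed first, by decreasing $\widehat\mu_1$. The others follow, by decreasing $\widehat\mu_2$. Ties are broken arbitrarily, and the first $l_r$ arms form $A_r$.

The output is the single arm in $A_R$. Appendix A.1 specifies parts (i) and (ii).

### 4.2 Theoretical Analysis

**Theorem 1 (Informal version of Theorem 2).** *If $B\ge45d\lceil\log_2K\rceil$, then*

$$
\mathbb P(x^\star\notin A_R)\le4\lceil\log_2K\rceil\exp\left(-\frac{1}{24\sigma^2dH}\left\lfloor\frac{B}{\lceil\log_2K\rceil}\right\rfloor\right).
$$

The right side is (1) divided by 12, so Theorems 1 and 2 of Li et al. (2026) follow.

**Proof sketch of Theorem 1.** An arm *passes* if its estimate lies in the open upper-right quadrant with corner $(\mu_1(x^\star)-\Delta/2,\ \tau)$. **Step 1:** each one-sided estimation error of size $\Delta/2$ has probability at most $p$, the exponential factor above. **Step 2:** the best arm fails with probability at most $2p$, and each other arm passes with probability at most $p$. **Step 3:** if the best arm passes and is still eliminated, then at least half of the active arms pass as well. A round therefore loses $x^\star$ with probability at most $4p$. The full proof is in Appendix A.2.

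## 5 Conclusion

The constrained ranking never places an arm that fails the quadrant test above one that passes it. This reduces the error bound of Li et al. (2026) to a scalar tail estimate and a count. Each additional constraint adds one coordinate to the test and one to the leading constant.

## References

- Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang. Near-optimal discrete optimization for experimental design: A regret minimization approach. arXiv:1711.05174, 2017.
- M. J. Azizi, B. Kveton and M. Ghavamzadeh. Fixed-budget best-arm identification in structured bandits. *IJCAI*, 2022. arXiv:2106.04763.
- J. Bian and V. Y. F. Tan. Asymptotically optimal linear best feasible arm identification with fixed budget. arXiv:2506.02386, 2025.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7:1079–1105, 2006.
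- F. Z. Faizal and J. Nair. Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768, 2022.
- V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12:363–366, 1960.
- C. Kone, E. Kaufmann and L. Richert. Bandit Pareto set identification in a multi-output linear model. *AISTATS*, 2025. arXiv:2507.04255.
- D. Li, C. Shi, W. Ou, C. Shen and J. Yang. Efficient multi-objective prompt optimization via pure-exploration bandits. arXiv:2605.14553, 2026.
- V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. *COLT*, PMLR 99:2210–2258, 2019.

# Appendix

## A Best feasible prompt identification

### A.1 Algorithm Design

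Consider a round with active set $A$, and let $L=\operatorname{span}\{\phi(x):x\in A\}$ have dimension $k\le d$. Write $\phi_1,\dots,\phi_n$ for the features of the pulled arms. Let $V=\sum_t\phi_t\phi_t^\top$, with Moore–Penrose inverse $V^\dagger$.

**G-optimal design.** The published specification of the subroutine is as follows (Kone et al., 2025, Section 3.1). Given a precision $\kappa\in(0,1/3]$ and $n\ge5k/\kappa^2$, it returns a list whose features span $L$ and for which $\phi(x)^\top V^\dagger\phi(x)\le(1+6\kappa)k/n$ for all $x\in A$. The constants of Li et al. are those for $\kappa=1/3$. Their budget condition gives $n\ge45d$, and the specification becomes

$$
\operatorname{span}\{\phi_1,\dots,\phi_n\}=L,\qquad \max_{x\in A}\phi(x)^\top V^\dagger\phi(x)\le v,\tag{2}
$$

with $v=3d/n$. This is a condition on the known features alone.

Like Li et al., we take the subroutine's tolerances to be set so that it meets its specification. This adds no hypothesis to theirs. Under Gaussian noise an estimate has variance $\sigma^2\phi(x)^\top V^\dagger\phi(x)$, so the estimation accuracy they require of the subroutine forces the bound $3d/n$. Appendix B.1 shows from first principles how to enforce it.

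**Linear estimator.** The least-squares estimates are

$$
\widehat\mu_j(x)=\phi(x)^\top V^\dagger\sum_{t=1}^n\phi_tf_j^{(t)}.
$$

Li et al. write the inverse as $\Phi(\Phi^\top V\Phi)^{-1}\Phi^\top$, where the columns of $\Phi$ form a basis of $L$. This equals $V^\dagger$ because $V$ has range $L$.

### A.2 Proof of Theorem 2

**Theorem 2.** *In the model of Section 3, if the allocation in every round satisfies (2) for a constant $v>0$, then*

$$
\mathbb P(x^\star\notin A_R)\le4R\exp\left(-\frac{\Delta^2}{8\sigma^2v}\right).\tag{3}
$$

*In particular, for $B\ge45d\lceil\log_2K\rceil$ and the G-optimal allocation, which has $v=3d/n$,*

$$
\mathbb P(x^\star\notin A_R)\le4\lceil\log_2K\rceil\exp\left(-\frac a4\cdot\left\lfloor\frac{B}{\lceil\log_2K\rceil}\right\rfloor\cdot\frac1{dH}\right),\qquad a=\frac1{6\sigma^2}.
$$

*Proof.* Let $p=\exp(-\Delta^2/(8\sigma^2v))$. Fix a round $r$, and condition on everything that precedes its rewards, including its list of pulls. Suppose that $x^\star\in A_{r-1}$.

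**Step 1: the tail bound.** For an active arm $x$, put $w_t=\phi(x)^\top V^\dagger\phi_t$. By (2), $\sum_tw_t\phi_t=VV^\dagger\phi(x)=\phi(x)$. Hence

$$
\widehat\mu_j(x)-\mu_j(x)=\sum_tw_t\eta_j^{(t)},\qquad \sum_tw_t^2=\phi(x)^\top V^\dagger\phi(x)\le v.
$$

By independence, this error has moment generating function at most $e^{\lambda^2\sigma^2v/2}$. Chernoff's bound with $\lambda=\pm\Delta/(2\sigma^2v)$ shows that an overestimate by $\Delta/2$ or more has probability at most $p$, and likewise for an underestimate.

**Step 2: the test.** Let $c=(\mu_1(x^\star)-\Delta/2,\ \tau)$. Say that $x$ *passes* if $\widehat\mu_j(x)>c_j$ for both $j$, and *fails* otherwise. By the definition of $\Delta$, the mean of $x^\star$ is at least $\Delta/2$ above $c$ in both coordinates, while every other mean is at least $\Delta/2$ below $c$ in some coordinate. By Step 1, $x^\star$ fails with probability at most $2p$, and each other active arm passes with probability at most $p$.

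**Step 3: the count.** An arm ranked above a passing arm also passes, since it has $\widehat\mu_2>\tau$ and at least as large a value of $\widehat\mu_1$. So if $x^\star$ is eliminated, either it fails or all $l_r$ survivors pass:

$$
\mathbb 1\{x^\star\notin A_r\}\le\mathbb 1\{x^\star\text{ fails}\}+\frac1{l_r}\sum_{x\in A_{r-1}\setminus\{x^\star\}}\mathbb 1\{x\text{ passes}\}.
$$

Since $|A_{r-1}|\le2l_r$, the right side has conditional expectation at most $2p+2p$. Averaging over the past and summing over the $R$ rounds gives (3). ∎

## B Complements

The proof above does not depend on this appendix.

### B.1 An elementary allocation

There is a reason to check (2) directly. The rounding argument of Allen-Zhu et al. (2017, Section 2.1) yields the factor $1/(1-3\kappa)$, which is at most the stated $1+6\kappa$ only for $\kappa\le1/6$. This concerns the original proof of (1) equally. The following lemma shows that the specification can be met at the stated budget in any case.

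**Lemma 1 (Fedorov's exchange method; see Madan et al., 2019).** *Let $n\ge k$, and take a list of $n$ arms from $A$ whose features span $L$. If some $x\in A$ has $g:=\phi(x)^\top V^\dagger\phi(x)>k/(n-k+1)$, then replacing a suitable entry by $x$ strictly increases the determinant of $V$ on $L$.*

*Proof.* Work in orthonormal coordinates on $L$. Put $h_t=\phi_t^\top V^{-1}\phi_t$ and $w_t=\phi(x)^\top V^{-1}\phi_t$, so that $\sum_th_t=k$ and $\sum_tw_t^2=g$. By the matrix determinant lemma, replacing entry $t$ by $x$ multiplies $\det V$ by $(1+g)(1-h_t)+w_t^2$. The average of these factors is

$$
\frac{(1+g)(n-k)+g}{n}=1+\frac{g(n-k+1)-k}{n}>1.\qquad∎
$$

There are finitely many lists. For $n\ge d$, repeated exchanges from any spanning list therefore reach (2) with $v=d/(n-d+1)$, without using any pulls. This has two consequences.

- For $n\ge45d$, we have $d/(n-d+1)\le3d/n$. Exchanging only while the bound $3d/n$ is violated enforces the specification, and leaves unchanged any list that already meets it.
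- If the exchanges are run to the end and used as the allocator, then for every $B\ge dR$ the error probability is at most $4R\exp\big(-(n-d+1)/(8\sigma^2dH)\big)$.

### B.2 Extension to general $m\ge2$

Suppose that feasibility means $\mu_j(x)\ge\tau_j$ for $j=2,\dots,m$. Rank first the arms with $\widehat\mu_j(x)>\tau_j$ for all these $j$, by decreasing $\widehat\mu_1$, and order the rest arbitrarily. In the definition of $\Delta(x)$, replace $\tau-\mu_2(x)$ by $\max_{j\ge2}(\tau_j-\mu_j(x))$, and replace $\mu_2(x^\star)-\tau$ by $\min_{j\ge2}(\mu_j(x^\star)-\tau_j)$.

The proof of Theorem 2 applies with $c=(\mu_1(x^\star)-\Delta/2,\tau_2,\dots,\tau_m)$. The only change is that $x^\star$ fails with probability at most $mp$. Thus (3) holds with $m+2$ in place of 4.

### B.3 Sharpness

Take $d=1$, with $\phi(x^\star)=1$ and $\phi(x)=-1$ for all other arms. Let $\theta^{(1)}=\Delta/2$, $\theta^{(2)}=0$ and $\tau=-\Delta$. Give the first reward $N(0,\sigma^2)$ noise and the second no noise. Every gap equals $\Delta$, and every allocation satisfies (2) with $v=1/n$.

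Each round removes at least one arm. It removes $x^\star$, if still active, exactly when the estimate of $\theta^{(1)}$ is negative, up to a null event. The error probability is therefore $1-(1-q)^R$, where

$$
q=\mathbb P\left(N(0,1)>\frac{\Delta\sqrt n}{2\sigma}\right)=\exp\left(-(1+o(1))\frac{\Delta^2}{8\sigma^2v}\right)\qquad\text{as }n\to\infty.
$$

This probability lies between $Rq/2$ and $Rq$ whenever $Rq\le1$, and it tends to 1 as $R\to\infty$ with $n$ fixed. Hence the constant 8 in (3) cannot be reduced, and the factor $R$ cannot be removed.
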